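# What causal discovery costs for prediction: the tradeoff in linear Gaussian networks with random parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

A causal graph tells us how to predict a target after other variables are manipulated. We determine what it costs to learn the graph first. We consider linear Gaussian networks without hidden variables, edge weights drawn independently from bounded densities, and predictions that the Markov equivalence class identifies. Neither strong faithfulness nor a minimum edge strength is assumed. Rates are stated up to factors polynomial in the number of variables, a conditioning bound, the density bound and $\log n$. With $n$ samples and at most $d$ parents per node, the optimal average excess risk on the worst graph is $\min(1,2^d/\sqrt n)$, whereas $1/n$ is attainable when the graph is given. The lower bound uses the standard conjugate law for the parameters and holds for every method that learns from unmanipulated data. If undirected cliques of the essential graph have at most $s\le d$ nodes, the sample size needed for a small inverse-polynomial risk is $\exp(\Theta(s\log(ed/s)))$. In particular, dense random graphs with suitably scaled random weights can be learned, up to equivalence, with polynomially many samples in polynomial time.

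**Keywords:** causal discovery, prediction, interventions, faithfulness, sample complexity

## 1. Introduction

A regression function learned in one population can fail once some variables are manipulated. A causal model repairs this, because it says which parts of the distribution survive the manipulation. But the causal model usually has to be learned from the same data, and its mistakes are passed on to the predictions.

In the causation and prediction challenge (Guyon et al., 2008), methods that made no such repair sometimes did best. Tillman and Spirtes (2010) proposed that the gain from accounting for manipulations is traded against the sampling and modelling errors of causal discovery. They studied the gain in simulations with random linear Gaussian parameters, taking the correct graph as given. The other side of the tradeoff was left unmeasured. When the parameters are random, how much prediction error comes from having to learn the graph?

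Existing theory does not settle this. For adversarial parameters there is no uniformly consistent method (Robins et al., 2003). Positive results assume strong faithfulness (Zhang and Spirtes, 2003; Kalisch and Bühlmann, 2007; Maathuis et al., 2009), lower bounds on coefficients under all orderings (van de Geer and Bühlmann, 2013), or equal noise variances (Gao et al., 2022). Uhler et al. (2013) showed that random parameters very often violate strong faithfulness, and Lin et al. (2014) studied the probability of a small partial correlation in a fixed graph. Olko et al. (2025) report related difficulties for neural methods. These findings concern a sufficient condition or particular algorithms. They leave open whether a better method would always succeed with polynomially many samples, and whether prediction is easier than recovering the graph.

We answer both questions for linear Gaussian networks without hidden variables, and for predictions that infinite data would identify. Up to the polynomial factors named in the abstract, the results are as follows.

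1. With at most $d$ parents per node, the optimal average excess risk on the worst graph is $\min(1,2^d/\sqrt n)$. There are graphs on which, under the conjugate law, no method using the training data beats the ordinary regression function by more than a constant factor until $n$ is about $4^d$. One manipulated variable suffices.
2. The same rate holds for modelling error, with $1/\sqrt n$ replaced by an adversarial relative error $\eta$ in the covariance matrix. With the graph given, this error costs only $\eta^2$.
3. The exponential cost requires large sets of mutually unorientable variables. If such sets have at most $s\le d$ members, the required sample size is $\exp(\Theta(s\log(ed/s)))$, and it is $d^{2s+O(1)}$ for fixed $s$.

Our procedure is a variant of recursive sink removal (Squires et al., 2020; Mokhtarian et al., 2021). With an exact independence oracle, Mokhtarian et al. (2021) use $2^d\,\mathrm{poly}(p)$ tests on $p$ variables, and Franquesa Monés et al. (2026) use $p^{O(s)}$. Both also give exponential lower bounds on the number of tests. Such bounds do not limit a method that sees the data, and a small number of tests does not ensure that the dependencies tested are detectable. Our contribution is the statistical upper and lower bounds.

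Section 2 fixes terminology. Section 3 gives the procedure and its guarantee, section 4 gives the lower bounds, and section 5 concludes.

## 2. Formal preliminaries

Let $\mathcal G$ be a directed acyclic graph (DAG) on nodes $\mathcal V$, and write $\mathbf{Pa}_k$ and $\mathbf{Ch}_k$ for the parents and children of $k$. The *Markov blanket* of a node consists of its parents, its children and their other parents. An *immorality* is a triple $i\to c\leftarrow j$ with $i,j$ nonadjacent. An edge $i\to j$ is *covered* if $\mathbf{Pa}_j=\mathbf{Pa}_i\cup\{i\}$. A set is *ancestral* if it contains the parents of its members.

Two DAGs are *equivalent* if they have the same d-separations. This holds exactly when they have the same adjacencies and immoralities (Verma and Pearl, 1990), and exactly when they are connected by reversals of covered edges (Chickering, 1995). A covered reversal exchanges two in-degrees, so equivalent DAGs have the same maximum in-degree. An edge is *compelled* if it has the same direction in all equivalent DAGs. The other edges are the *undirected* edges of the essential graph.

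For $d,s\ge1$, let $\mathcal C(p,d,s)$ be the class of DAGs with at most $p$ nodes, at most $d$ parents per node, and no $s+1$ nodes pairwise joined by undirected edges. Taking $s=d+1$ makes the last condition vacuous. Put
$$N(d,s)=\sum_{i\le s}\binom di .$$
Then $N(d,s)\le2^d$, and $N(d,s)\le(ed/s)^s$ for $s\le d$.

A *linear Gaussian model* on $\mathcal G$ has $X_k=\sum_{h\in\mathbf{Pa}_k}\beta_{hk}X_h+\varepsilon_k$, with independent $\varepsilon_k\sim\mathcal N(0,\omega_k)$. Let $\gamma_k=e_k-\sum_h\beta_{hk}e_h$. The covariance matrix $\Sigma$ has inverse $K=\sum_k\gamma_k\gamma_k^\top/\omega_k$. For $A\subseteq\mathcal V$, let $K^A=(\Sigma_{AA})^{-1}$, padded with zeros. For $i,j\in A$, the entry $K^A_{ij}$ vanishes exactly when $X_i$ and $X_j$ are independent given the rest of $X_A$.

A *task* specifies a target $T$ and a manipulated set $\mathbf Z\not\ni T$. The equations for $\mathbf Z$ are replaced by values, possibly random, that are independent of the noise terms. The best prediction of $X_T$ from all other variables is then $f(x)=\sum_{i\ne T}w_ix_i$, where
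$$w_i=-\frac{J_{Ti}}{J_{TT}},\qquad J=\sum_{k\notin\mathbf Z}\frac{\gamma_k\gamma_k^\top}{\omega_k}=\sum_{k\notin\mathbf Z}\big(K^{\mathbf{Pa}_k\cup\{k\}}-K^{\mathbf{Pa}_k}\big).\tag{1}$$
If no child of $T$ is manipulated, $f$ is the ordinary regression function, as in Theorem 1 of Tillman and Spirtes (2010). The task is *identified* if, for every model on $\mathcal G$, all equivalent DAGs give the same $w$ in (1). The *excess error* of a function $\hat f$ is the mean of $(\hat f-f)^2$ in the manipulated population.

Fix $\kappa,M\ge1$. A model is *regular* if $\Sigma_{kk}\le\kappa$ and $K_{kk}\le\kappa$ for all $k$. This excludes nearly deterministic relations but allows weak edges and cancellations. It implies
$$\omega_k\in[1/\kappa,\kappa],\qquad|\beta_{hk}|\le\kappa,\qquad K^A_{kk}\le\kappa,\qquad J_{TT}\ge1/\kappa,\qquad|w_i|\le\kappa .$$
A law for the parameters is *$M$-smooth* if, given any noise variances in $[1/\kappa,\kappa]$, the weights are independent with densities at most $M$. Uniform weights qualify, as do arbitrary weights perturbed by a little independent Gaussian noise.

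A *method* receives $n$ independent samples from the unmanipulated population, the task, and $p,d,s,\kappa$. It may return any function $\hat f$. Its *risk* on $\mathcal G$ is
$$E\big[\text{excess error}\cdot\mathbf 1\{\text{the model is regular and all manipulated second moments are at most }\kappa\}\big],$$
where the expectation is over the parameters and the data.

A matrix $\hat\Sigma$ is *$\eta$-accurate* if $(1-\eta)\Sigma\preceq\hat\Sigma\preceq(1+\eta)\Sigma$. For $\eta\le1/2$ this gives $-2\eta K^A\preceq\hat K^A-K^A\preceq2\eta K^A$. In a regular model it follows that
$$|\hat K^A_{ij}-K^A_{ij}|\le2\eta\kappa\quad\text{for all }A,i,j.\tag{2}$$

We use one fact about random matrices (Davidson and Szarek, 2001). For $a\ge b$, with probability at least $1-2e^{-t^2/2}$, every singular value $\sigma$ of an $a\times b$ standard Gaussian matrix satisfies
$$|\sigma-\sqrt a|\le\sqrt b+t.\tag{3}$$
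Unspecified constants $c,C$ are positive and absolute, and may change from line to line.

## 3. Predictions from a learned graph

Strong faithfulness asks that exponentially many dependencies be detectable at once. The following procedure relies on far fewer. Given $\hat\Sigma$, say that $(i,j;A)$ is *detected* if $|\hat K^A_{ij}|>2\eta\kappa$. Start with $R=\mathcal V$ and repeat these steps until $R$ is empty.

1. For each $v\in R$, let $B_v$ be the set of $u\in R\setminus\{v\}$ for which $(u,v;R)$ is detected.
2. Say that $v$ *passes* if $|B_v|\le d$ and, for every $D\subseteq B_v$ with $|D|\le s$, all triples $(i,j;A)$ with $A=(B_v\cup\{v\})\setminus D$ and distinct $i,j\in A$ are detected.
3. Take the first passing $v$ in a fixed enumeration, give it the parents $B_v$, and delete it from $R$. If no node passes, stop and return the empty graph.

To predict, evaluate (1) with the returned graph and $\hat\Sigma$, and clip each coefficient to $[-\kappa,\kappa]$. The procedure takes $N(d,s)\,\mathrm{poly}(p)$ arithmetic operations.

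Call a node *removable* if it is a sink in some equivalent DAG. The first lemma shows that step 2 rejects every other node.

**Lemma 1** *Let $\mathcal H\in\mathcal C(p,d,s)$, and let $v$ be a node with Markov blanket $B$ that is not removable. Then there is $D\subseteq B$ with $|D|\le s$ such that two nodes of $A=(B\cup\{v\})\setminus D$ are d-separated by the rest of $A$.*

**Proof** Fix a topological order of $\mathcal H$ and list $B\cup\{v\}$ in that order as $u_1,\dots,u_m$. Call $u_l$ *full* if it comes after $v$ and its parents are exactly $u_1,\dots,u_{l-1}$. Let $u_l$ be the last node that is not full. Put $A=\{u_1,\dots,u_l\}$ and $D=\{u_{l+1},\dots,u_m\}$. Covered reversals permute the nodes of $D$ arbitrarily, so $|D|\le s$. There are three cases.

Suppose $u_l=v$. If $u_1,\dots,u_{l-1}$ were all parents of $v$, we could reverse $v\to u_{l+1},\dots,v\to u_m$ in turn, each being covered when reversed. This would make $v$ a sink. So some $u_h$ with $h<l$ is not a parent of $v$. The set $A\setminus\{v\}$ contains the parents of $v$ and none of its descendants, so the rest of $A$ separates $v$ from $u_h$.

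Suppose $u_l$ is a child of $v$. Its parents lie in $B\cup\{v\}$, and hence in $A$. Since it is not full, some earlier $u_h$ is not among them, and the same argument separates $u_l$ from $u_h$.

Otherwise $u_l$ comes after $v$ and is not adjacent to it. Consider the ancestral subgraph on all nodes up to $u_l$. There $u_l$ is a sink, so the Markov blanket of $v$ in that subgraph is contained in $A\setminus\{v,u_l\}$. This set therefore separates $v$ from $u_l$. ■

Call $(i,j;A)$, with distinct $i,j\in A$, *short* if $i$ and $j$ are adjacent or have a common child in $A$. Shortness depends only on adjacencies and immoralities, so equivalent DAGs have the same short triples. A short dependence is rarely weak, however many other trails contribute to it.

**Lemma 2** *Let $\mathcal G$ have at most $d$ parents per node, let the parameter law be $M$-smooth, and let $(i,j;A)$ be short. If $t>0$ and $x=8dM^2\kappa^2t\le1$, then*
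$$P\big(\text{the model is regular and }|K^A_{ij}|\le t\big)\le x\log(e/x).$$

**Proof** If $i$ and $j$ are adjacent, assume $i\to j$ and put $c=j$. Otherwise let $c\in A$ be a common child. Put $H=\mathcal V\setminus A$. Condition on the noise variances, which we may assume lie in $[1/\kappa,\kappa]$.

Let $\phi$ minimize $y^\top Ky$ subject to $y_A=e_j$, and put $\rho_k=\gamma_k^\top\phi/\omega_k$. By the Schur complement formula,
$$K^A_{ij}=(K\phi)_i=\rho_i-\sum_{k\in\mathbf{Ch}_i}\beta_{ik}\rho_k .$$
The constraint includes $y_i=0$, so neither $\phi$ nor any $\rho_k$ depends on the weights out of $i$. Thus $K^A_{ij}$ is affine in $\beta_{ic}$, with slope $-\rho_c$.

To bound the slope, let $\psi$ minimize $\sum_{k\ne c}(\gamma_k^\top y)^2/\omega_k$ under the same constraint. The $H\times H$ block $Q$ of this form is positive definite, because the rows $\gamma_k$ with $k\in H$ form a unit triangular matrix on $H$. So $\psi$ is unique, and it does not depend on the weights into $c$. Put $Y=\gamma_c^\top\psi$ and $q=(\gamma_c)_H^\top Q^{-1}(\gamma_c)_H$. Restoring the omitted rank-one term gives
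$$\rho_c=\frac{Y}{\omega_c+q},\qquad\operatorname{Var}(\varepsilon_c\mid X_A)=\omega_c-\frac{\omega_c^2}{\omega_c+q}.$$
Since $c\in A$, this variance is at most $\operatorname{Var}(\varepsilon_c\mid X_c)=\omega_c-\omega_c^2/\Sigma_{cc}$. Hence $\omega_c+q\le\Sigma_{cc}$, and $|\rho_c|\ge|Y|/\kappa$ in a regular model.

Let $F$ be the event that $|\beta_{hc}|\le\kappa$ for all $h\ne i$. We claim that, for all $z>0$,
$$P(F,\ |Y|\le z)\le4dM\kappa z.\tag{4}$$
If $c\ne j$, then $Y=-\beta_{jc}-\sum_{h\in H\cap\mathbf{Pa}_c}\beta_{hc}\psi_h$ has density at most $M$, which gives (4). If $c=j$, then $Y=1-\sum_{h\in H\cap\mathbf{Pa}_j}\beta_{hj}\psi_h$, and we may assume $z\le1/2$. The event in (4) is then impossible unless some $h$ in the sum has $|\psi_h|\ge1/(2d\kappa)$. Choose such an $h$ as a function of $\psi$. Integrating over $\beta_{hj}$ gives (4).

None of $F$, $Y$ and $\rho_c$ depends on $\beta_{ic}$. Integrating over $\beta_{ic}$ first, and then using (4), bounds the probability in the lemma by
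$$E\big[\mathbf 1_F\min(1,2M\kappa t/|Y|)\big]\le\int_0^1\min(1,x/u)\,du=x\log(e/x).\qquad■$$

**Theorem 3** *Let $\mathcal G\in\mathcal C(p,d,s)$, let the parameter law be $M$-smooth, and let $0<\eta\le1/2$. Outside a set of parameters of probability at most*
$$32\,p^4M^2\kappa^3\,N(d,s)\,\eta\log(1/\eta),$$
*every regular model has the following property. On every $\eta$-accurate input, the procedure returns a DAG equivalent to $\mathcal G$, and its excess error is at most $256p^4\kappa^7\eta^2$ on every identified task whose manipulated second moments are at most $\kappa$.*

*Consequently, with $n\ge2$ samples, one method has risk at most*
$$C\,p^7\kappa^7M^2\,\frac{N(d,s)\,(\log n)^{3/2}}{\sqrt n}$$
*for every such graph, every such law and every identified task.*

**Proof** Put $R_0=\mathcal V$. Let $v_t$ be the first removable node of the induced subgraph $\mathcal G[R_t]$, and put $R_{t+1}=R_t\setminus\{v_t\}$. This sequence depends only on $\mathcal G$.

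Call a triple *critical* if it is a short triple $(i,j;R_t)$, or one of the triples that step 2 examines for $v_t$ when $B_{v_t}$ is its Markov blanket in $\mathcal G[R_t]$. Triples of the second kind are also short. Indeed, in a DAG equivalent to $\mathcal G[R_t]$ the blanket is the parent set of $v_t$, and $v_t\in A$. For the same reason the blanket has at most $d$ members.

There are thus at most $p^3N(d,s)$ critical triples. Apply Lemma 2 with $t=4\eta\kappa$, noting that the theorem's probability bound is trivial if $x>1$. Outside a set of the stated probability, every regular model has $|K^A_{ij}|>4\eta\kappa$ for all critical triples. By (2), all critical triples are then detected, and no triple with $K^A_{ij}=0$ is.

We show by induction that the procedure reaches $R_t$, and that some DAG $\mathcal G_t$ equivalent to $\mathcal G$ has $R_t$ ancestral and gives the deleted nodes their assigned parents. Start with $\mathcal G_0=\mathcal G$.

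At stage $t$, the law of $X_{R_t}$ is Markov to $\mathcal H=\mathcal G_t[R_t]$, which is equivalent to $\mathcal G[R_t]$. Covered reversals in $\mathcal H$ are covered in $\mathcal G_t$, so $\mathcal H\in\mathcal C(p,d,s)$. Each triple $(u,v;R_t)$ is either short or has $K^{R_t}_{uv}=0$, so step 1 finds the Markov blankets of $\mathcal H$. By Lemma 1, every node that is not removable fails, while $v_t$ passes. The procedure therefore deletes $v_t$. Covered reversals inside $R_t$ that make $v_t$ a sink of $\mathcal H$ produce $\mathcal G_{t+1}$. This completes the induction, and the returned DAG is equivalent to $\mathcal G$.

For an identified task we may evaluate (1) in the returned DAG. By (2), each entry of $J$ is estimated within $4p\eta\kappa$. If this is at most $1/(2\kappa)$, then
$$|\hat w_i-w_i|\le2\kappa\cdot4p\eta\kappa(1+\kappa)\le16p\kappa^3\eta .$$
Otherwise clipping gives the same final bound. The excess error is at most $p^2\kappa\max_i|\hat w_i-w_i|^2$. This is at most $256p^4\kappa^7\eta^2$, and it is at most $4p^2\kappa^3$ whatever graph is returned.

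Finally, put $\eta=3(\sqrt p+\sqrt{2\log n})/\sqrt n$. If $\eta>1/2$, predicting zero meets the risk bound. Otherwise (3) shows that the sample second-moment matrix is $\eta$-accurate with probability at least $1-2/n$, and the risk bound follows by adding the contributions above. ■

When the graph is given, the last two paragraphs of the proof yield risk $\mathrm{poly}(p,\kappa)(\log n)/n$. The factor $N(d,s)$ and the square root both come from discovery. The first of these is harmless for typical dense graphs, whose equivalence classes are small (compare Katz et al., 2019).

**Corollary 4** *Fix $\pi,\epsilon\in(0,1)$. Order $p$ nodes in an unknown way and include each forward edge independently with probability $\pi$. Fix any noise variances in $[1,2]$, and draw the weights independently and uniformly from $[-p^{-1/2},p^{-1/2}]$. Then the equivalence class can be recovered with probability at least $1-\epsilon$ using samples and time polynomial in $p$. The polynomial depends on $\pi$ and $\epsilon$.*

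**Proof** Suppose the $j$th node has an undirected edge to a parent, and let $i$ be the last such parent. All such parents are pairwise adjacent, since immoralities are compelled. The endpoints of an undirected edge have the same compelled parents (Andersson et al., 1997). Hence $\mathbf{Pa}_j\subseteq\mathbf{Pa}_i\cup\{i\}$.

The probability that this inclusion holds for some $i<j$ is at most $j(1-\pi(1-\pi))^{j-2}$. These bounds are summable. So there is $s=s(\pi,\epsilon)$ such that, with probability at least $1-\epsilon/3$, every undirected edge lies among the first $s$ nodes.

We always have $K_{kk}\le2$. The weights are independent and centered, so induction along the order gives $E\Sigma_{kk}\le3$. The model is therefore regular with $\kappa=9p/\epsilon$ with probability at least $1-\epsilon/3$. Apply Theorem 3 with $d=p$ and $M=\sqrt p$. ■

## 4. Limits for every method

Some ways of drawing parameters reveal the causal order through artifacts such as increasing variances (Reisach et al., 2021). For the lower bounds we use the *conjugate law* of Geiger and Heckerman (2002), which treats equivalent DAGs alike. Throughout this section $d$ exceeds a sufficiently large absolute constant, $\nu=100(d+1)$ and $\kappa=20$.

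Let $U$ be the matrix with rows $\sqrt{\nu/\omega_k}\,\gamma_k^\top$, so that $\nu K=U^\top U$. Under the conjugate law its free entries are independent, with
$$U_{kk}\sim\chi_{\nu+|\mathbf{Pa}_k|},\qquad U_{kh}\sim\mathcal N(0,1)\quad(h\in\mathbf{Pa}_k).$$
Given the variances, the weights are independent $\mathcal N(0,\omega_k/\nu)$. The law is therefore $M$-smooth with $M=O(\sqrt d)$. We will use the identity
$$\frac{\text{density of }\chi_{a}\text{ at }u}{\text{density of }\chi_{a+1}\text{ at }u}=\frac{E\chi_a}{u}\le\frac{\sqrt a}{u}.\tag{5}$$

Call a DAG *nearly complete* if it arises from a complete DAG on at most $d+1$ nodes by deleting the edges within some disjoint pairs of consecutive nodes. We call these pairs *gaps*.

**Lemma 5** *(i) Under the conjugate law, equivalent DAGs induce the same law of $\Sigma$. For a complete DAG on $m$ nodes, $\nu K$ is distributed as $W^\top W$, where $W$ is a $(\nu+m-1)\times m$ standard Gaussian matrix.*

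*(ii) In a nearly complete DAG, every edge from a node in or before a gap to a node after that gap is compelled.*

*(iii) For a nearly complete DAG, the singular values of $U/\sqrt\nu$ lie in $[0.75,1.3]$ with probability at least $1-Ce^{-cd}$.*

**Proof** The second statement of (i) is Bartlett's decomposition. Let $i\to j$ be covered, and apply that decomposition to complete DAGs on $\mathbf{Pa}_i\cup\{i,j\}$. The conditional distribution of $(X_i,X_j)$ given $X_{\mathbf{Pa}_i}$ then has the same law for both directions of the edge. This gives the first statement.

For (ii), let $\{a,b\}$ be a gap. Every later node $v$ forms an immorality $a\to v\leftarrow b$. An earlier node $u$ is adjacent to both $a$ and $b$ and forms no such immorality. In every equivalent DAG it is therefore a parent of $a$ or of $b$, and acyclicity forces $u\to v$.

For (iii), (3) with $t=\sqrt{d+1}$ puts the singular values for a complete DAG in $[0.8,1.21]$. Each gap zeroes one standard Gaussian entry. It also lowers the degrees of freedom of one diagonal entry, which under the usual coupling changes that entry by at most the absolute value of a standard Gaussian. The gaps are disjoint, so the total change has operator norm at most twice the largest of at most $d+1$ absolute Gaussians. This exceeds $0.05\sqrt\nu$ with probability at most $Ce^{-cd}$. ■

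Our construction makes the direction of one edge depend on a single conditional independence. There are about $2^d$ candidates for its conditioning set. Until $n$ is about $4^d$, some candidate is likely to look like an independence by chance.

**Theorem 6** *There is a family of DAGs on $2d+2$ nodes, each with at most $d$ parents per node, and a task with one manipulated variable that is identified in all of them, such that the following hold under the conjugate law.*

*(a) Every method using $n\ge1$ samples has, on some graph of the family, risk at least*
$$\frac cd\,\min\Big(1,\frac{2^d}{d^4\sqrt n}\Big).$$

*(b) Let $0<\eta\le1/2$. If the method instead receives an adversarially chosen $\eta$-accurate matrix, the same bound holds with $\eta$ in place of $1/\sqrt n$.*

*(c) The ordinary population regression function, which ignores the manipulation, has risk at most $C/d$ on every graph of the family.*

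**Proof** Split the nodes into blocks $\mathcal V_1\ni T$ and $\mathcal V_2\ni Z$, each of size $d+1$. The task is to predict $T$ after $Z$ is set to an independent $\mathcal N(0,1)$ value.

*The graphs.* Fix two further nodes $a,b\in\mathcal V_1$. Choose $D$ uniformly among the $2^{d-2}$ sets with $T\in D\subseteq\mathcal V_1\setminus\{a,b\}$. A graph of *type 1* is built as follows.

- Order $\mathcal V_1$ with $\mathcal V_1\setminus(D\cup\{a,b\})$ first, then $a,b$, then $D$, ending with $T$. Include all forward edges except $a\to b$.
- Add the edge $T\to Z$.
- Put a complete DAG on $\mathcal V_2$, with $Z$ first.

A graph of *type 2* is the mirror image, with the blocks exchanged and $Z\to T$.

In type 1, $a\to T$ is compelled by Lemma 5. Avoiding new immoralities then compels $T\to Z$ and all edges out of $Z$. So the parent set of $Z$ is determined, and the task is identified. The optimal predictor $f_1$ is the structural equation of $T$ and does not involve $x_Z$. In type 2, $Z\to T$ is compelled, so the task is identified and its optimal predictor $f_2$ is the ordinary regression function.

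In type 1, (1) shows that the ordinary regression function differs from $f_1$ by
$$\frac{\beta_{TZ}}{\omega_ZK_{TT}}\big(x_Z-\beta_{TZ}f_1(x)\big).$$
On the event in the definition of risk, this has mean square at most $C\beta_{TZ}^2$. Since $E\beta_{TZ}^2\le C/\nu$, part (c) follows.

*Filling the gap.* In part (a), put $\eta=1/\sqrt n$. In both parts put $\delta=\tau\eta$, where $\tau\le1$ is a small absolute constant. Draw a graph of type $h$ and parameters $\theta_h$. Replace the zero entry of $U$ at the gap by an independent uniform value in $[-\delta,\delta]$. Let $\Pi_h$ be the law of the resulting covariance matrix $\Sigma$. We will show that $\Pi_1$ and $\Pi_2$ overlap.

With their gaps filled, all these graphs have the same adjacencies and no immoralities. By Lemma 5 they share a conjugate law $\Pi$ for $\Sigma$. Write $\Sigma^1,\Sigma^2$ for the two diagonal blocks, and call a block *tame* if its eigenvalues lie in $[1/2,2]$.

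For fixed $D$, the filled law of type 1 differs from $\Pi$ only in the laws of $U_{bb}$ and $U_{ba}$. Its density $L_D$ relative to $\Pi$ is thus a function of $\Sigma^1$. If $\Sigma^1$ is tame, then $\nu/2\le U_{bb}^2\le2\nu$, and (5) gives
$$L_D\le(5/\delta)\,\mathbf 1\{|U_{ba}|\le\delta\}.\tag{6}$$
Here $U_{ba}$ is computed from $\Sigma^1$ in the order belonging to $D$. Define
$$\ell(\Sigma^1)=\mathbf 1\{\Sigma^1\text{ is tame}\}\;2^{-(d-2)}\sum_DL_D .$$
Then $\Pi_1\ge\ell(\Sigma^1)\,\Pi$, and by symmetry $\Pi_2\ge\ell(\Sigma^2)\,\Pi$. Filling the gap moves the singular values in Lemma 5(iii) by at most $1/\sqrt\nu$, so $E_\Pi\ell\ge1/2$.

*The second moment.* Under $\Pi$, write $\nu(\Sigma^1)^{-1}=W^\top W$, with independent Gaussian columns $\xi_k\in\mathbb R^{\nu+d}$. Let $y_D$ be the projection of $\xi_a$ orthogonal to $\{\xi_k:k\in D\}$, and put $\bar y_D=y_D/|y_D|$. Taking a Schur complement gives
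$$U_{bb}U_{ba}=\nu K^{\mathcal V_1\setminus D}_{ab}=y_D^\top\xi_b .$$
For a tame block $|y_D|^2\ge\nu/2$, so the event in (6) implies $|\bar y_D^\top\xi_b|\le2\delta$. Let $\alpha$ be the angle between $y_D$ and $y_{D'}$. Integrating over $\xi_b$, which is independent of both vectors, gives
$$E_\Pi\big[L_DL_{D'}\mathbf 1\{\text{tame}\}\big]\le C\min\big(1/\delta,\ E[1/\sin\alpha]\big).$$

Suppose $|D\triangle D'|\ge5$. By symmetry assume $k=|D\setminus D'|\ge|D\triangle D'|/2$, so that $k\ge3$. The span of the columns indexed by $D\setminus D'$ is orthogonal to $y_D$. It is also a uniformly random $k$-dimensional subspace, independent of $y_{D'}$. Thus $\sin^2\alpha$ is at least the squared length of the projection of $\bar y_{D'}$ on this span, which has law $\mathrm{Beta}(k/2,(\nu+d-k)/2)$. The reciprocal of this variable has mean $(\nu+d-2)/(k-2)$. Hence
$$E[1/\sin\alpha]\le\sqrt{2\nu/(k-2)} .$$

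For independent uniform $D,D'$, the size $|D\triangle D'|$ is $\mathrm{Binomial}(d-2,1/2)$. It is at most $4$ with probability at most $Cd^42^{-d}$, and below $d/4$ with probability at most $Ce^{-cd}$. Therefore
$$E_\Pi\ell^2\le\Lambda:=C\big(1+d^42^{-d}/\delta\big).$$
Let $\ell'$ be an independent copy of $\ell$. By the Cauchy–Schwarz inequality and $\min(\ell,\Lambda)\ge\ell-\ell^2/(4\Lambda)$,
$$E\min(\ell,\ell')\ge\int_0^\Lambda P(\ell>t)^2\,dt\ge\frac{(E\min(\ell,\Lambda))^2}{\Lambda}\ge\frac1{16\Lambda}.\tag{7}$$

*Joining the blocks.* The two blocks are dependent under $\Pi$, so we compare their law with a product. Put $\beta=\Sigma_{TZ}/\Sigma_{TT}$, and let $F$ be the event $1\le\sqrt\nu\,\beta\le2$. Let $g_m$ be the density of $\nu/\chi^2_m$.

Given $\Sigma^1$, the pair $(\Sigma_{ZZ},\beta)$ has density $g_{\nu+1}(\omega)$ times the $\mathcal N(0,\omega/\nu)$ density at $\beta$, where $\omega=\Sigma_{ZZ}-\beta^2\Sigma_{TT}$. Marginally, $\Sigma_{ZZ}$ has density $g_\nu$. In both cases the rest of $\Sigma^2$ is generated from $\Sigma_{ZZ}$ by the same independent parameters.

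For tame blocks on $F$, we have $|\omega-\Sigma_{ZZ}|\le8/\nu$ and $\omega\in[1/4,2]$. On that interval $|(\log g_\nu)'|\le C\nu$, and $g_{\nu+1}\ge g_\nu/\sqrt2$ by (5). The Gaussian factor is at least $c\sqrt\nu$. Integrating over $\beta$ shows that, on tame blocks, the law of $(\Sigma^1,\Sigma^2)$ restricted to $F$ is at least $c$ times the product of the marginals. By (7), the measure
$$\mu=\mathbf 1_F\min\big(\ell(\Sigma^1),\ell(\Sigma^2)\big)\,\Pi$$
has mass at least $c/\Lambda$. It lies below both $\Pi_1$ and $\Pi_2$.

*Regularity.* Fix $\Sigma\in F$ with tame blocks. Let $\theta_1,\theta_2$ be any parameters of the two types from which $\Sigma$ arises by filling the gap. In either model, the block with the gap has eigenvalues in $[1/3,3]$. The connecting weight lies in $[1/(4\sqrt\nu),\,8/\sqrt\nu]$, and its child has noise variance in $[1/4,2]$. Each other variable of the complete block is a multiple of that child, with coefficient at most $2$ in absolute value, plus independent noise of variance at most $2$. It follows that all variances, before and after the manipulation, are at most $14$, and that all $K_{kk}\le6$. Both models therefore count toward the risk.

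*Prediction.* By (1), the coefficient of $x_Z$ in $f_2-f_1$ is at least $c/\sqrt\nu$. Let $P_h$ be the unmanipulated law under $\theta_h$. Under $P_1$, the variable $X_Z$ has variance at most $\kappa$, and conditional variance at least $1/\kappa$ given all other variables. Hence there are absolute constants $c_1,c_2>0$ with
$$P_1\big(|X_Z|\le1,\ |f_1(X)-f_2(X)|\ge c_1/\sqrt\nu\big)\ge c_2.\tag{8}$$

The manipulation replaces the conditional density of $X_Z$, which is at most $\sqrt\kappa$, by the standard Gaussian density. The manipulated law is thus at least $cP_h$ on $\{|x_Z|\le1\}$. At the cost of a constant factor, we may treat the test point as one more draw from $P_h$ and count errors only on this set.

The Kullback–Leibler divergence between $\mathcal N(0,\Sigma)$ and $P_h$ is at most $\delta^2/\nu$. By Pinsker's inequality, the laws of $n+1$ draws from $P_1$ and from $P_2$ are within total variation distance $2\tau$. Take $\tau\le c_2/4$. On the event in (8), every $\hat f$ satisfies $(\hat f-f_1)^2+(\hat f-f_2)^2\ge c_1^2/(2\nu)$. So the expected excess errors under $\theta_1$ and $\theta_2$ sum to at least $c/\nu$. Integrating over $\mu$ shows that the average risks of the two types sum to at least $c/(\nu\Lambda)$. This proves (a).

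For (b), filling the gap changes $|Uy|$ by at most $\delta|y_a|\le\delta\sqrt{\Sigma_{aa}/\nu}\,|Uy|$ for every vector $y$. Hence the filled matrix $\Sigma$ is $\eta$-accurate whenever $\theta_h$ is regular. The adversary supplies it in that case, and supplies the true covariance otherwise. The method then has the same input under $\theta_1$ and $\theta_2$, and the preceding argument applies to the test point alone. ■

Theorems 3 and 6 match in both the base of the exponential and the power of $n$. The last theorem shows that the dependence on $s$ is also necessary.

**Theorem 7** *Let $s\ge2$ and $r\ge1$ be integers such that*
$$g=\Big\lfloor\frac{d+5}{r(s+1)+2}\Big\rfloor\ge2 .$$
*Suppose a method using $n\ge1$ samples has risk at most $d^{-14}$ under the conjugate law, for every graph in $\mathcal C(d+1,d,s)$ and every identified task. Then*
$$n\ \ge\ c\,d^{-2}\,g^{\,2(s-1)r/(r+1)} .$$

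**Proof** Put $k=gr$ and $m=k(s-1)$. Let $\mathcal B$ be a uniformly random ordered partition of $m$ nodes into $k$ cells of size $s-1$. Gather consecutive cells into $g$ groups of $r$ cells each.

Form a nearly complete DAG that follows the order of the cells. Insert one gap between consecutive cells of a group, and two successive gaps between consecutive groups. The gaps consist of new nodes with fixed labels. There are $k+g-2$ gaps and $g(r(s+1)+2)-4\le d+1$ nodes. By Lemma 5(ii), an undirected clique is contained in one cell together with one gap node. So the graph lies in $\mathcal C(d+1,d,s)$.

At each boundary between groups, take a fixed node of the second gap as a target, and set all other variables to independent $\mathcal N(0,1)$ values. Lemma 5(ii) compels every edge at this target, so the task is identified. The optimal predictor is the structural equation of the target, whose coefficients are nonzero exactly on the preceding nodes.

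Project the method's answer on the linear functions, under the law of the manipulated values. The excess error is at least the squared Euclidean error of the resulting coefficients. Thresholding them at $d^{-5}$, for all $g-1$ targets, recovers the group of every node unless one of three events occurs.

- The event of Lemma 5(iii) fails. This has probability at most $Ce^{-cd}$. On that event, the model is regular and the manipulated second moments are at most $6$.
- The model is regular and some weight has absolute value at most $2d^{-5}$. This has probability at most $Cd^{-5/2}$.
- The event of Lemma 5(iii) holds and some task has excess error at least $d^{-10}$. By Markov's inequality this has probability at most $d^{-3}$.

The groups are therefore recovered with probability at least $1-d^{-2}$. Given the groups there are at most $r^m$ partitions, and the entropy $H(\mathcal B)$ is at most $d^2$. Fano's inequality gives $H(\mathcal B\mid\text{data})\le m\log r+2$. The balanced multinomial coefficient is the largest, so $H(\mathcal B)\ge m\log k-k\log(m+1)$. The mutual information thus satisfies
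$$I(\mathcal B;\text{data})\ge m\log g-k\log(m+1)-2.\tag{9}$$

On the other hand, $I(\mathcal B;\text{data})$ is at most the average divergence of the law of the data given $\mathcal B$ from any fixed law. Choose the law of the data under a complete DAG with conjugate parameters, which by Lemma 5(i) does not depend on the order. The rows of $U$ are independent, so both laws factor over the nodes in the order given by $\mathcal B$. The factors differ only at the second node $b$ of each gap $\{a,b\}$.

At such a node, add to the first law a variable $U_{ba}\sim\mathcal N(0,1/n)$ that is not used to generate the data. Comparing the joint laws of row $b$ and of the observations of $X_b$ bounds this node's contribution by
$$\mathrm{KL}(\chi_q\,\|\,\chi_{q+1})+\mathrm{KL}\big(\mathcal N(0,\tfrac1n)\,\|\,\mathcal N(0,1)\big)+\frac{E\Sigma_{aa}}{2\nu},$$
where $q\ge\nu$. By (5) and Jensen's inequality, the first term is at most $\log(E\chi_q\cdot E\chi_q^{-1})\le1$. The second is at most $\frac12\log n$. For the third, the recursion
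$$E\Sigma_{jj}=E\omega_j\Big(1+\frac1\nu\sum_{h\in\mathbf{Pa}_j}E\Sigma_{hh}\Big)$$
gives $E\Sigma_{jj}\le2$ for all $j$. Hence $I(\mathcal B;\text{data})\le(k+g)(\frac12\log n+2)$.

Combining this with (9) and dividing by $k$ gives
$$\Big(1+\frac1r\Big)\Big(\frac12\log n+2\Big)\ge(s-1)\log g-\log(m+1)-1 .$$
Since $m\le d+1$, the theorem follows. ■

With $r=1$ and $2\le s\le(d-1)/2$, the bound is $\exp(\Omega(s\log(ed/s)))/d^2$. Larger values of $s\le d$ are covered because the classes grow with $s$. Theorem 3 needs $(ed/s)^{2s}$ samples up to polynomial factors, so the exponents agree up to a constant. For fixed $s$, taking $r=s$ gives a lower bound of order at least $d^{2s-6}$, against an upper bound of $d^{2s+O(1)}$.

## 5. Conclusions

For linear Gaussian networks with random parameters, the tradeoff proposed by Tillman and Spirtes (2010) cannot be removed by better algorithms. Up to polynomial and logarithmic factors, a relative error $\eta$ in the covariance matrix costs at most $\eta^2$ when the graph is known. It costs $\min(1,2^d\eta)$ on the worst graph when the graph must be learned. This holds for predictions that are fully identified.

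The failure of strong faithfulness, however, need not make discovery hard. A method can choose which dependencies to rely on, and Lemma 2 shows that each short one is unlikely to be weak. When undirected cliques have bounded size, polynomially many short dependencies suffice, even in dense graphs.

The results have several limits. The polynomial factors are not optimized and are too large to guide a particular study. The lower bounds concern the conjugate law and specially constructed graphs, and other laws or graphs may be easier. Theorem 6 does not allow the method a batch of unlabeled manipulated data. Such data cannot help in the construction of Theorem 7, where their law is known in advance. We have not treated hidden variables or imperfect manipulations, and the exact learning curve of an individual graph remains open.
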